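\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\dd}{\,\mathrm d}

\title{Safe Delay-Adaptive Control of Strict-Feedback Nonlinear Systems
without Transport-State Measurement under a Sharp Growth Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A known strict-feedback nonlinear plant is driven, through an unknown constant
delay $D$, by a known nonlinear actuator with unconstrained input. Its output
must track, from one side, a given smooth trajectory that is bounded together
with its derivatives. The design of Zhao and Wang measures the plant state and
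the distributed state of the delay line. We measure only the actuator ODE and
samples of the plant output. Suppose that the nonlinearities obey an Osgood-type
growth bound, and that the motion before time $D$ is safe, with a known bound on
the state and the input history and a known terminal margin. Without any bound
on $D$, our controller 1) identifies $D$ exactly by time $D+\varepsilon$;
2) tracks exactly from time $2D+\varepsilon$, with all signals bounded; 3) keeps
the output safe at all times. Under sufficiently small disturbances and sensor
noise of known size, safety remains exact and both errors are at most
proportional to that size. The growth condition is sharp as a condition on the
growth rate, and forward completeness cannot replace it. For arbitrary
nonlinearities, with zero input history, known initial state and a compact set
of delays, strictly safe control is possible exactly when one open-loop input
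protects all candidate delays until time $2D$. We verify this criterion for a
leader--follower pair with quadratic drag.
\end{abstract}

\noindent\textbf{Keywords:} delay-adaptive control, safe control, strict-feedback
nonlinear systems, sampled output feedback, vehicle platooning.

\section{Introduction}
A vehicle in a platoon has to approach a prescribed spacing without ever falling
below it, although its drive force acts after an uncertain delay. Zhao and Wang
\cite{ZW} modeled this task by two strict-feedback nonlinear systems joined by a
transport PDE. Their main result \cite[Theorem 2]{ZW} gives finite-time delay
identification, exponential tracking and safety. Its identifier integrates the
transport state over the whole delay line. A vehicle can measure its spacing and
its motor current, but it usually has no sensor distributed along the delay.
This paper studies when that sensor can be removed.

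\subsection{Delay-adaptive control}
Predictor feedback compensates long known delays in nonlinear systems \cite{Kr},
also from sampled measurements \cite{KK}. For an unknown delay, Bresch-Pietri and
Krstic \cite{BK} proved global stabilization, under growth conditions, when the
transport state is measured, and local stabilization when it is not. The results
for approximate predictors in \cite{BKS} are likewise local in the unmeasured
case. The finite-time identifier of Wang and Diagne \cite{WD}, which \cite{ZW}
uses, needs the transport state. Observers that treat the delay as an additional
state, such as \cite{Le}, do not need it, but they address estimation and not
safety.

\subsection{CBF safe control}
Control barrier functions (CBFs) \cite{Am} have been combined with predictors for
known delays \cite{Mo}, and the safety mechanism of \cite{ZW} comes from
nonovershooting backstepping \cite{KB}. The delay-adaptive CBFs of
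\cite{Ki1,Ki2} estimate the delay from the full plant state. They guarantee
safety provided that a tightened barrier inequality remains feasible. Zhao, Wang
and Lan \cite{ZWL} recently treated linear plants with unknown coefficients,
unknown delay and output feedback. They still measure the transport state. They
expect an observer for it to give only a local result \cite[Remark 3]{ZWL}, and
they leave the unmeasured case for future work.

\subsection{Contributions}
Throughout, the model and the target trajectory are known, the actuator state $X$
is measured, and the input is unconstrained.

1) In contrast to \cite{ZW,ZWL}, Theorem \ref{th:main} does not measure the
transport state, and it uses only noisy samples of the plant output. Under an
Osgood-type growth condition it needs no delay bounds and allows an unknown input
history. It requires a bound and a safety margin for the uncontrolled transient,
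and small noise of known size. Unlike the unmeasured-state results of
\cite{BK,BKS}, that bound may be arbitrarily large and no initial delay estimate
is needed.

2) For arbitrary nonlinearities, in the zero-history setting of \cite{ZW} with
known initial state, Theorem \ref{th:iff} gives a necessary and sufficient
condition for strictly safe control without the transport sensor. It also shows
that the term $2D$ in our settling time cannot be reduced in general.

3) Theorem \ref{th:sharp} gives a counterexample for every growth rate that
violates the Osgood condition, and a forward complete counterexample. Hence the
transport sensor cannot be removed from \cite[Theorem 2]{ZW} without some
additional hypothesis.

4) With the exact sensors of \cite{ZW}, Theorem \ref{th:full} obtains the
conclusions of \cite[Theorem 2]{ZW} for arbitrary nonlinearities, with exact
tracking from time $D+\varepsilon$. It drops the delay bounds, the zero history
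and the inequality on $x_1(0)$ \cite[Assumption 5]{ZW}.

Several tools are borrowed: planning with flat outputs \cite{Fl}, prediction
restarted from samples \cite{KK}, state estimation from a window of samples
\cite{MG}, joint estimation of state and delay \cite{Le}, consistency tests for
the delay \cite{Ki2}, high-gain scaling \cite{GHO}, and the Osgood--Wintner
integral \cite{Wi}. Steering a family of systems by one input is the viewpoint of
ensemble control \cite{LK}. The usefulness of an input known to be safe during
identification is noted in \cite[Sec.~II-A]{ZWL}.

\subsection{Organization}
Sec.~\ref{s:prob} states the problem. Sec.~\ref{s:blind} constructs the input
used while the delay is unknown. Sec.~\ref{s:ad} contains the adaptive controller
and the four theorems. Sec.~\ref{s:veh} treats the vehicle model, and
Sec.~\ref{s:con} concludes.

\subsection{Notation}
We write $|\cdot|$ for the maximum norm of a vector, $\|\cdot\|$ for the supremum
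norm of a function, $\underline y_i=(y_1,\dots,y_i)$ and
$\underline s^{(i)}=(s,\dot s,\dots,s^{(i)})$. We fix a smooth function
$\chi:[0,\infty)\to[0,1]$ that equals $1$ near $0$ and vanishes on $[1,\infty)$.

\section{Problem Formulation}\label{s:prob}
We consider the system of \cite{ZW} with an added measurable disturbance $d$:
\begin{align}
\dot y_i&=y_{i+1}+\psi_i(\underline y_i)+d_i\quad(i<n),&
\dot y_n&=\psi_n(Y)+bx_1(t-D)+d_n,\label{Y}\\
\dot x_j&=x_{j+1}+\varphi_j(\underline x_j)\quad(j<m),&
\dot x_m&=\varphi_m(X)+U.\label{X}
\end{align}
Here $Y\in\R^n$, $X\in\R^m$, $n,m\ge1$, and $D>0$ is unknown. Put $v=bx_1$ and
write \eqref{Y} as $\dot Y=f(Y,v(t-D))+d$. The \emph{history} is the restriction
of $v$ to $[-D,0)$. The \emph{transport state} is $u(x,t)=v(t-D+Dx)$,
$x\in[0,1]$.

\begin{assumption}\label{a1}
The constant $b\ne0$ and the functions $\psi_i\in C^{n+m-i}$ and
$\varphi_j\in C^{m-j}$ are known, and $\psi_i(0)=\varphi_j(0)=0$.
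\end{assumption}
\begin{assumption}\label{a2}
The target $s\in C^{n+m}([0,\infty))$ is known in advance, and
$|\underline s^{(n+m)}(t)|\le S$ for some $S$ and all $t$.
\end{assumption}
Both assumptions are in force throughout. They are those of \cite{ZW}, except for
the bound $S$, which we add because we claim bounded states and inputs.

\medskip\noindent\textbf{Control objective:} identify $D$, make $y_1$ track $s$
with bounded $X,Y,U$, and maintain \emph{safety}: $y_1(t)\ge s(t)$ for all
$t\ge0$. The available signals are $X(t)$ and noisy samples $\tilde y(kh)$ of
$y_1(kh)$, $k=0,1,\dots$, where the designer chooses $h>0$. By a
\emph{controller} we mean a causal map from measurements to a locally integrable
$U$ for which closed-loop solutions are unique on every initial time interval.

\medskip
No controller influences $Y$ on $[0,D]$, so prior information about this interval
is needed. We are given $R\ge1$, $\mu>0$ and a nonempty closed set
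\[
\K\subset\K_{R,\mu}:=\{(D,Q)\in[0,\infty)\times\R^n:\ |Q|\le R,\ Q_1-s(D)\ge\mu\}.
\]
\begin{definition}
A run is \emph{$\eta$-admissible} if
\begin{enumerate}
\item $|d(t)|\le\eta$ and $|\tilde y(kh)-y_1(kh)|\le\eta$ for all $t$ and $k$;
\item the history is measurable and bounded in absolute value by $R$;
\item on $[0,D]$ the solution $Y$ exists, $|Y|\le R$ and $y_1\ge s$;
\item $|Y(D)-Q|\le\eta$ for some $Q$ with $(D,Q)\in\K$.
\end{enumerate}
\end{definition}
The choice $\K=\K_{R,\mu}$ uses only the two numbers $R$ and $\mu$.

We record three elementary facts. First, differentiating $x_1$ along \eqref{X}
gives $\underline x_1^{(m-1)}=\Xi(X)$ and $x_1^{(m)}=G(X)+U$, where $\Xi$ is a
triangular $C^1$ diffeomorphism and $G$ is continuous. Call $v:[0,\infty)\to\R$ a
\emph{command} if it is $C^{m-1}$, piecewise $C^m$, and
$\underline v^{(m-1)}(0)=b\,\Xi(X(0))$. With Hurwitz coefficients
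$c_1,\dots,c_m$, the law
\begin{equation}\label{U}
U=-G(X)+\frac{v^{(m)}}b-\sum_{j=1}^mc_j\Big(\Xi_j(X)-\frac{v^{(j-1)}}b\Big)
\end{equation}
makes $x_1-v/b$ solve a homogeneous linear equation with zero initial data. Thus
$bx_1\equiv v$, and it suffices to design a command.

Second, the shifted state $P(t)=Y(t+D)$ satisfies
\begin{equation}\label{P}
\dot P=f(P,v(t))+d(t+D),\qquad t\ge-D,
\end{equation}
and safety reads $P_1(t)\ge s(t+D)$. Let $\Phi^v(t;\tau,Q)$ be the solution of the
undisturbed equation $\dot P=f(P,v)$ with $P(\tau)=Q$. Along this equation,
\begin{equation}\label{nf}
\underline P_1^{(n-1)}=\mathcal T(P),\qquad
P_1^{(n)}=F\big(\underline P_1^{(n-1)}\big)+v,
\end{equation}
where $\mathcal T$ is a triangular $C^1$ diffeomorphism of $\R^n$, $F\in C^m$,
$\mathcal T(0)=0$ and $F(0)=0$. Differentiating $m-1$ more times gives
$\underline P_1^{(n+m-1)}=J(P,\underline v^{(m-1)})$, where $J$ is $C^1$ and, being
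triangular with unit diagonal, injective. Conversely, every $y\in C^{n+m}$ is the
output of the undisturbed solution and input
\begin{equation}\label{flat}
P^y=\mathcal T^{-1}(\underline y^{(n-1)}),\qquad v^y=y^{(n)}-F(\underline y^{(n-1)}).
\end{equation}

Third, Gronwall's inequality gives the following.
\begin{itemize}
\item[(G)] Let a solution of $\dot P=f(P,0)+w(t)$, with $w\in L^1$, stay in a
given compact set on an interval of length at most $T$. There is a constant $C$,
depending only on the set and on $T$, with this property: if the initial state
and $w$ (in $L^1$) are changed by a total of $\sigma\le1/C$, the new solution
exists on the same interval and differs from the old one by at most $C\sigma$.
\end{itemize}

\section{Safe Control before Delay Identification}\label{s:blind}
\subsection{Blind inputs}
The command issued on $[0,D]$ governs the plant on $[D,2D]$. The next lemma shows
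that it may have to be chosen without any information on $D$.

\begin{lemma}\label{l:common}
Let $d=0$, let the history be zero, and fix $X(0)$, $Y(0)$ and a controller that
measures only $X$ and $Y$. There is a single continuous function $v$ such that
$bx_1=v$ on $[0,D]$ for every delay $D$ whose closed-loop solution exists on
$[0,D]$.
\end{lemma}
\begin{proof}
If $D<D'$, the delayed term vanishes on $[0,D)$ for both delays. The two closed
loops therefore obey the same equations there, and their solutions agree by
uniqueness.
\end{proof}

\begin{definition}
A locally integrable $v$ is a \emph{blind input} for $\K$ if, for every
$(D,Q)\in\K$, the solution $\Phi^v(t;0,Q)$ exists on $[0,D]$ and satisfies
$\Phi^v_1(t;0,Q)>s(t+D)$ there.
\end{definition}

\subsection{Pulse-train design}
We use the growth condition
\begin{equation}\label{growth}
|\psi_i(\underline y_i)|\le\sum_{j=1}^i\omega(|\underline y_i|)^{\,i+1-j}(1+|y_j|),
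\qquad i=1,\dots,n,
\end{equation}
where $\omega:[0,\infty)\to[1,\infty)$ is continuous and nondecreasing, together with
\begin{equation}\label{osgood}
\int_1^\infty\frac{\mathrm dr}{r\,\omega(r)}=\infty.
\end{equation}
Constant $\omega$ covers all globally Lipschitz plants. A multiple of $\log(e+r)$
covers, for example, $\psi_n=\pm y_1\log^n(1+y_1^2)$. No bound is imposed on the
derivatives of $\psi_i$ or on the actuator nonlinearities.

\begin{lemma}\label{l:pulse}
Assume \eqref{growth} and \eqref{osgood}. For all $R'\ge1$ and $\mu'>0$ there is a
smooth $w:[0,\infty)\to\R$, vanishing to all orders at $0$, such that for every
$(D,Q)\in\K_{R',\mu'}$ the solution $\Phi^w(t;0,Q)$ exists for all $t\ge0$ and
$\Phi^w_1(t;0,Q)-s(t+D)\ge\mu'/2$.
\end{lemma}
\begin{proof}
See Appendix \ref{ap:pulse}.
\end{proof}
The input is a train of pulses. Each is short enough to dominate the
nonlinearities, and \eqref{osgood} prevents the pulses from accumulating in finite
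time.

\subsection{The probing command}
Our design applies under either of the following hypotheses:
\begin{itemize}
\item[(A)] $\K$ is compact and has a blind input;
\item[(B)] \eqref{growth} and \eqref{osgood} hold.
\end{itemize}
We insert into the safe input a short ramp whose arrival at the plant can be
recognized.

\begin{lemma}\label{l:probe}
Assume (A) or (B). For every $X(0)$ and $\varepsilon\in(0,1]$ there are a smooth
command $v$, called the \emph{probe}, and positive constants
$\delta\le\varepsilon/2$, $\theta=\delta/2$, $a\le\delta/8$, $\ell\ge R+a$ and
$\mu_0$ such that
\begin{itemize}
\item[(P1)] $v\le\ell-a$ on $[0,\theta-a]$, and $v(t)=\ell+t-\theta$ on
$[\theta-a,\theta+a]$;
\item[(P2)] $|\Phi^v(t;0,Q)|\le R+1$ for $t\in[0,\delta]$ and $|Q|\le R$;
\item[(P3)] for $(D,Q)\in\K$, the solution $\Phi^v(t;0,Q)$ exists on $[0,D+\delta]$
and $\Phi^v_1(t;0,Q)-s(t+D)\ge\mu_0$ there.
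\end{itemize}
\end{lemma}
\begin{proof}
Put $\ell=\max\{R,|bx_1(0)|\}+2$. Given $\delta\le\varepsilon/2$, define $v$ on
$[0,\delta]$ as a sum of two terms. The first is the Taylor polynomial with
derivatives $b\,\Xi(X(0))$ at $0$, multiplied by $\chi(t/a)$. The second is
$\ell+t-\theta$, multiplied by a smooth cutoff with values in $[0,1]$ that equals
$1$ on $[\theta-a,\theta+a]$ and is supported in $[\theta-2a,\theta+2a]$. For small
$a\le\delta/8$, (P1) holds and $\int_0^\delta|v|\le\delta$. For small $\delta$, a
solution with $|Q|\le R$ then moves by at most
\[
\delta\Big(1+\max_{|P|\le R+1}|f(P,0)|\Big)<1
\]
on $[0,\delta]$. This proves (P2).

Under (B), take $\delta$ so small that the margin stays at least $\mu/2$ on
$[0,\delta]$. Then $(D+\delta,\Phi^v(\delta;0,Q))\in\K_{R+1,\mu/2}$. Continue with
$v(t)=w(t-\delta)$, where $w$ comes from Lemma \ref{l:pulse}. This gives (P3) with
$\mu_0=\mu/4$.

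Under (A), let $v_0$ be a blind input and $\overline D$ the largest delay in $\K$.
Each solution $\Phi^{v_0}(\cdot;0,Q)$ exists and is strictly safe slightly beyond
its time $D$. By (G) and a finite covering of $\K$, there are $\sigma\in(0,1)$ and
$\mu_0>0$ such that every input within $\sigma$ of $v_0$ in
$L^1(0,\overline D+1)$ keeps the margin $\mu_0$ on $[0,D+\sigma]$, for all
$(D,Q)\in\K$. Take $\delta$ with $\delta+\int_0^\delta|v_0|\le\sigma/2$. Continue
$v$ by a smooth function, compactly supported in $(\delta,\infty)$, that is within
$\sigma/2$ of $v_0$ in $L^1(\delta,\overline D+1)$.
\end{proof}

\section{Safe Delay-Adaptive Controller}\label{s:ad}
\subsection{Selection of the sampling period}
Choose $R_1\ge R+2$ that bounds $|v|$ on $[0,\delta]$ for the probe, and such that
\begin{equation}\label{R1}
\|P^r\|+1\le R_1,\quad\|v^r\|\le R_1\qquad
\text{whenever } r=s(\cdot+\mathcal D)+\gamma,\ \mathcal D\ge0,\ \gamma\in[0,1].
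\end{equation}
This is possible by Assumption \ref{a2}.

\begin{lemma}\label{l:samp}
There are $h_1\in(0,1/n]$ and $c_0>0$ such that the following holds for $h\le h_1$.
Let $P,\tilde P$ be undisturbed solutions whose initial states and measurable
inputs $w,\tilde w$ are bounded by $R_1$. They exist on $[0,nh]$, and a disturbance
of size $\eta\le1$ changes them there by at most $\eta$. Put $g=w-\tilde w$ and
$\alpha=\max_{0\le k\le n}|P_1(kh)-\tilde P_1(kh)|$. If $g\ge0$ or $g\le0$ on
$[0,nh]$, then
\begin{equation}\label{samp}
\max\big\{|P(0)-\tilde P(0)|,\ \inf|g|\big\}\le c_0\big(\alpha h^{-n}+h\|g\|\big).
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{ap:samp}.
\end{proof}
We fix any $h>0$ with
\begin{equation}\label{h}
h\le h_1,\qquad 2(n+1)h\le a,\qquad 8c_0R_1h\le a.
\end{equation}
These conditions involve neither the true delay nor $\eta$.

\subsection{Delay identifier}
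At a sampling time $t\ge nh$, define the misfit of a candidate delay $\mathcal D$
and a candidate state $Q$ by
\begin{equation}\label{misfit}
E_t(\mathcal D,Q)=\max_{0\le k\le n}
\big|\Phi^v_1(\tau+kh;\tau,Q)-\tilde y(t-nh+kh)\big|,\qquad\tau=t-nh-\mathcal D.
\end{equation}
The controller applies the probe until the first sampling time $t_f$ at which some
pair satisfies
\begin{equation}\label{test}
\mathcal D\ge0,\qquad|\tau-\theta|\le a/2,\qquad|Q|\le R_1,\qquad
E_{t}(\mathcal D,Q)\le2\eta.
\end{equation}
It selects any such pair $(\hat D,Q^0)$ by a fixed rule. The test asks whether the
last $n+1$ samples could have been produced by the ramp. It involves neither the
history nor derivatives of the measurements.

\subsection{Safe delay-adaptive control design}
Let $\Theta$ be the least multiple of $h$ with $\Theta\ge\hat D+3$, and put
\begin{equation}\label{gamma}
T_j=t_f+j\Theta,\qquad r(t)=s(t+\hat D)+\gamma,\qquad
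\gamma=\min\{\gamma_0,\Gamma(\hat D+1)\eta\}.
\end{equation}
Here $\gamma_0=\min\{1,\mu_0/4\}$, and $\Gamma$ is the nondecreasing function in
\eqref{key} below, which depends only on the design data. For $\eta=0$ we have
$\gamma=0$.

For $j\ge1$, let $Q^j$ minimize $E_{T_j}(\hat D,Q)$ over $|Q|\le R_1$. At each time
$T_j$, $j\ge0$, the controller computes a prediction and its deviation from $r$:
\begin{align}
\hat P^j&=\Phi^v(T_j;\hat\tau_j,Q^j),\qquad\hat\tau_j=T_j-nh-\hat D,\label{pred}\\
(e_{j,0},\dots,e_{j,n+m-1})&=J\big(\hat P^j,\underline v^{(m-1)}(T_j^-)\big)
-\underline r^{(n+m-1)}(T_j).\label{jet}
\end{align}
It then plans the output $r+q_j$, where
\begin{equation}\label{plan}
q_j(t)=\chi\Big(\frac{t-T_j}{\rho_j}\Big)\sum_{i=0}^{n+m-1}e_{j,i}\frac{(t-T_j)^i}{i!},
\qquad
\rho_0=\min\Big\{\frac\varepsilon2,\ \frac{e_{0,0}}{1+\sum_{i\ge1}|e_{0,i}|}\Big\},
\end{equation}
and $\rho_j=1$ for $j\ge1$. The command is
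\begin{equation}\label{cmd}
v=v^{r+q_j}\quad\text{on }[T_j,T_{j+1}),
\end{equation}
and it is implemented by \eqref{U}. Since $J$ is injective,
$P^{r+q_j}(T_j)=\hat P^j$ and $\underline v^{(m-1)}$ is continuous at $T_j$, so $v$
is indeed a command. Moreover,
\begin{equation}\label{q0}
e_{0,0}>0\quad\Longrightarrow\quad q_0\ge0\ \text{ on }[t_f,\infty),\qquad
q_0=0\ \text{ on }[t_f+\varepsilon/2,\infty),
\end{equation}
because for $0\le t-t_f\le\rho_0\le1$ the polynomial in \eqref{plan} is at least
$e_{0,0}-\rho_0\sum_{i\ge1}|e_{0,i}|\ge0$.

\subsection{Result with safe delay-adaptive control}
\begin{theorem}\label{th:main}
Let Assumptions \ref{a1} and \ref{a2} hold, together with (A) or (B). Fix $X(0)$,
$\varepsilon\in(0,1]$, a probe from Lemma \ref{l:probe}, and $h$ satisfying
\eqref{h}. There are positive functions $\eta^*(D)$ and $C(D)$ such that, on every
$\eta$-admissible run with $0\le\eta\le\eta^*(D)$, the controller \eqref{U},
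\eqref{misfit}--\eqref{cmd} is well defined for all $t\ge0$ and has the following
properties.
\begin{enumerate}
\item The identifier stops at a time $t_f\in(D,D+\varepsilon]$, and
$|\hat D-D|\le C(D)\eta$.
\item The signals $X,Y,U$ are bounded, and $|y_1(t)-s(t)|\le C(D)\eta$ for
$t\ge2D+\varepsilon$. If $\eta=0$ and $s\equiv0$, then $X$, $Y$ and $u(\cdot,t)$
vanish for $t\ge2D+\varepsilon$.
\item Safety holds: $y_1(t)\ge s(t)$ for all $t\ge0$, with strict inequality on
$[D,2D]$.
\end{enumerate}
\end{theorem}
The controller uses the noise bound $\eta$ and the prior information $R,\mu,\K$. It
is not given $D$, $Y(0)$ or the history. We first analyze the identifier.

\begin{lemma}\label{l:id}
There are $\eta_0,C_0>0$, independent of $D$, such that on every $\eta$-admissible
run with $\eta\le\eta_0$,
\[
D<t_f\le D+\delta,\qquad|\hat D-D|\le C_0\eta\le1,\qquad
|Q^0-P(\hat\tau_0)|\le C_0\eta.
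\]
\end{lemma}
\begin{proof}
For small $\eta$, admissibility, (P2) and (G) give $|P|\le R+2$ on $[-D,\delta]$ as
long as the probe is applied. Let $t^\circ$ be the sampling time for which
$\tau^\circ=t^\circ-nh-D\in[\theta,\theta+h)$. Suppose the test has not succeeded
earlier. Then $(D,P(\tau^\circ))$ satisfies \eqref{test} at $t^\circ$, because by
Lemma \ref{l:samp} the disturbance and the noise each contribute at most $\eta$ to
the misfit. Hence $t_f\le t^\circ\le D+\delta$.

Write $\hat\tau=\hat\tau_0$ and $\tau^*=t_f-nh-D\in[-D,\theta+h)$. Apply Lemma
\ref{l:samp} to $\Phi^v(\hat\tau+\cdot\,;\hat\tau,Q^0)$ and
$\Phi^v(\tau^*+\cdot\,;\tau^*,P(\tau^*))$. Both fit the samples within $2\eta$, so
$\alpha\le4\eta$. Their inputs differ by
$g(\sigma)=v(\hat\tau+\sigma)-v(\tau^*+\sigma)$. By \eqref{h}, the window starting
at $\hat\tau$ lies in $[\theta-a/2,\theta+a]$, and the window starting at $\tau^*$
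ends before $\theta+a$. There are two cases.
\begin{itemize}
\item If $\tau^*\ge\theta-a$, both windows lie on the ramp, and
$g\equiv\hat\tau-\tau^*=D-\hat D$.
\item If $\tau^*<\theta-a$, then $a/2\le g\le2R_1$. Indeed, where
$\tau^*+\sigma\le\theta-a$, (P1) and the bound on the history give
$v(\tau^*+\sigma)\le\ell-a$, while $v(\hat\tau+\sigma)\ge\ell-a/2$. Elsewhere
$g=\hat\tau-\tau^*\ge a/2$.
\end{itemize}
In both cases $\|g\|\le(4R_1/a)\inf|g|$. So \eqref{samp} and \eqref{h} give
\[
\inf|g|\le4c_0h^{-n}\eta+\tfrac12\inf|g|,\qquad\text{that is,}\qquad
\inf|g|\le8c_0h^{-n}\eta.
\]
For $\eta<ah^n/(16c_0)$ this excludes the second case. Thus $\tau^*>0$, $t_f>D$ and
$|\hat D-D|\le8c_0h^{-n}\eta$. Now \eqref{samp} bounds $|Q^0-P(\tau^*)|$ by a
constant times $\eta$. Finally, $\tau^*$ and $\hat\tau$ lie in
$[0,\min\{\delta,t_f\}]$, where $|\dot P|$ is bounded independently of $D$, and they
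differ by $|\hat D-D|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
\textbf{1)} This follows from Lemma \ref{l:id}.

\textbf{2)} Fix an integer $N\ge1$ and consider runs with $D\le N$. For the moment
let $\gamma$ be \emph{any} number in $[0,\gamma_0]$. All constants and smallness
conditions on $\eta$ below depend only on $N$ and the design data. They do not
depend on $\gamma$, on $j$ or on the run.

\emph{The first plan.} The set $\K\cap\{D\le N\}$ is compact, so the corresponding
solutions in (P3) stay in a compact set. By (G), for small $\eta$ the true solution
$P$ exists on $[0,t_f]$, is uniformly bounded there, and satisfies
\begin{equation}\label{early}
P_1(t)-s(t+D)\ge3\mu_0/4,\qquad0\le t\le t_f.
\end{equation}
Lemma \ref{l:id} and (G) on $[\hat\tau_0,t_f]$ give, for $j=0$,
\begin{equation}\label{perr}
|\hat P^j-P(T_j)|\le C_1\eta.
\end{equation}
Hence $e_{0,0}\ge3\mu_0/4-\gamma-(C_1+SC_0)\eta\ge\mu_0/4$ for small $\eta$. The
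probe is smooth and $t_f\le N+1$, so all $e_{0,i}$ are uniformly bounded. Thus
$\rho_0$ is bounded away from zero, \eqref{q0} applies, and $P^{r+q_0}$ stays in a
fixed compact set $\mathcal S$. Enlarge $\mathcal S$ to contain $\{|P|\le R_1\}$.

\emph{Later predictions.} Let $j\ge1$, and suppose that
\begin{equation}\label{hyp}
v=v^r\quad\text{and}\quad|P|\le R_1\qquad\text{on }[T_{j-1}+1,T_j).
\end{equation}
The samples used at $T_j$ measure $P_1$ on the window of length $nh$ starting at
$T_j-nh-D$. This window and the one starting at $\hat\tau_j$ lie in
$[T_{j-1}+1,T_j]$, because $\Theta\ge\hat D+3$, $nh\le1$ and $|\hat D-D|\le1$. They
are shifted by at most $C_0\eta$, and $|\dot P|\le L_1$ on this interval for a
constant $L_1$. Hence
\[
E_{T_j}(\hat D,Q^j)\le E_{T_j}(\hat D,P(\hat\tau_j))\le(2+L_1C_0)\eta.
\]
Lemma \ref{l:samp} with $g=0$ yields
$|Q^j-P(\hat\tau_j)|\le2c_0h^{-n}(2+L_1C_0)\eta$. Applying (G) on
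$[\hat\tau_j,T_j]$, whose length is at most $N+2$, proves \eqref{perr} after $C_1$
is enlarged once. This bound uses only \eqref{hyp}, so earlier prediction errors do
not accumulate.

\emph{Induction.} We claim that, for every $j$, \eqref{perr} holds and $P^{r+q_j}$
stays in $\mathcal S$. This is known for $j=0$. Suppose it holds for $j$. Since
$\Theta\le N+5$, (G) shows that $P$ exists on $[T_j,T_{j+1}]$ and
\begin{equation}\label{terr}
|P-P^{r+q_j}|\le C_2\eta\qquad\text{on }[T_j,T_{j+1}].
\end{equation}
We have $q_j=0$ after $T_j+1$. So for $C_2\eta\le1$, \eqref{R1} gives \eqref{hyp},
and hence \eqref{perr}, with index $j+1$. Therefore
$|\hat P^{j+1}-P^r(T_{j+1})|\le(C_1+C_2)\eta$. The map $J$ is $C^1$, and
$J(P^r,\underline v^{(m-1)})=\underline r^{(n+m-1)}$ when $v=v^r$. It follows that
\begin{equation}\label{esmall}
|e_{j+1,i}|\le C_3\eta\qquad\text{for all }i.
\end{equation}
For small $\eta$ this gives $|P^{r+q_{j+1}}-P^r|\le1$, which closes the induction.

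The plans have uniformly bounded derivatives up to order $n+m$. Hence $P$ and
$\underline v^{(m)}$ are bounded, and so are $Y$,
$X=\Xi^{-1}(\underline v^{(m-1)}/b)$ and $U$. Combining \eqref{terr},
\eqref{esmall} and $|s(t+\hat D)-s(t+D)|\le SC_0\eta$, we obtain a constant
$\Gamma(N)$ with
\begin{equation}\label{key}
|P_1(t)-s(t+D)-\gamma-q_0(t)|\le\Gamma(N)\eta,\qquad t\ge t_f.
\end{equation}
Take running maxima to make $\Gamma$ nondecreasing, and put
$\Gamma(z)=\Gamma(\lceil z\rceil)$ for real $z>0$. Since $\Gamma$ does not depend on
$\gamma$, its use in \eqref{gamma} is not circular.

Choose $\eta^*(D)$ to meet the above smallness conditions for $N=\lceil D\rceil$,
and so that $\Gamma(D+2)\eta^*(D)\le\gamma_0$. As $D\le\hat D+1\le D+2$, the choice
\eqref{gamma} satisfies
\begin{equation}\label{gbound}
\Gamma(D)\eta\le\gamma\le\Gamma(D+2)\eta.
\end{equation}
If $t\ge2D+\varepsilon$, then $t-D\ge t_f+\varepsilon/2$ and $q_0(t-D)=0$. By
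\eqref{key} and \eqref{gbound}, $|y_1(t)-s(t)|\le2\Gamma(D+2)\eta$.

If $\eta=0$ and $s\equiv0$, then $r=0$ and $q_j=0$ for $j\ge1$. So $P$ and $v$
vanish after $D+\varepsilon$, and so does $X$, since $\Xi(0)=0$. Property 2 follows.

\textbf{3)} Safety on $[0,D]$ is part of admissibility. On
$[D,D+t_f]\supset[D,2D]$ it holds strictly by \eqref{early}. For $t\ge D+t_f$,
\eqref{key}, \eqref{gbound} and \eqref{q0} give $y_1(t)-s(t)\ge q_0(t-D)\ge0$.
\end{proof}

\subsection{Necessity and sharpness}
In this subsection there is no disturbance or noise, the history is zero as in
\cite[Theorem 2]{ZW}, and $X(0),Y(0)$ are known. Let $Y^0$ solve
$\dot Y^0=f(Y^0,0)$ with $Y^0(0)=Y(0)$. The delay lies in a known compact set
$D_0\subset(0,\infty)$, and we require that
\begin{equation}\label{free}
Y^0\text{ exists and }y^0_1>s\text{ on }[0,\max D_0].
\end{equation}
This is \cite[Assumption 4]{ZW} for each candidate delay. Put
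$\K_0=\{(D,Y^0(D)):D\in D_0\}$. This set is compact, and for suitable $R,\mu$ every
run is $0$-admissible with $\K=\K_0$.

\begin{theorem}\label{th:iff}
In this setting, with no growth condition, the following are equivalent.
\begin{itemize}
\item[(a)] Some controller measuring $X$ and $Y$ continuously keeps the solution
defined, with $y_1>s$, on $[0,2D]$ for every $D\in D_0$.
\item[(b)] The set $\K_0$ has a blind input.
\item[(c)] For every $\varepsilon\in(0,1]$, some controller measuring $X$ and
periodic samples of $y_1$ achieves properties 1--3 of Theorem \ref{th:main} with
$\eta=0$, for every $D\in D_0$.
\end{itemize}
Moreover, let $s\equiv0$ and $f(Y(0),0)\ne0$. Under any controller measuring only
$X$ and $Y$, there are at most countably many $D\in D_0$ for which $y_1$ vanishes
identically from some time earlier than $2D$.
\end{theorem}
\begin{proof}
Under (a), the function $v$ of Lemma \ref{l:common} satisfies
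$\Phi^v(t;0,Y^0(D))=Y(t+D)$ on $[0,D]$ for each $D\in D_0$. Extended by zero beyond
$\max D_0$, it is a blind input. Theorem \ref{th:main} gives (b)$\Rightarrow$(c).
Property 3 and \eqref{free} give (c)$\Rightarrow$(a).

For the last claim, take $v$ from Lemma \ref{l:common} again. If $y_1$ vanishes from
a time earlier than $2D$, so does $Y$, by \eqref{nf}. Hence
$\Phi^v(\sigma;0,Y^0(D))=0$ for some rational $\sigma\in(0,D)$. By backward
uniqueness, each $\sigma$ determines at most one point $Y^0(D)$. The nonconstant
solution $Y^0$ visits any point only finitely often on $[0,\max D_0]$.
\end{proof}

\begin{theorem}\label{th:sharp}
Fix any actuator \eqref{X}, any $b\ne0$ and any $X(0)$, and consider controllers
that measure $X$ and $Y$ continuously and exactly.
\begin{enumerate}
\item Let $\omega:[0,\infty)\to[1,\infty)$ be continuous and nondecreasing, and
suppose that \eqref{osgood} fails. For every $n$ and all $0<D_1<D_2$, there are
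smooth $\psi_i$ satisfying \eqref{growth}, and $Y(0)$ satisfying \eqref{free} with
$s\equiv0$ and $D_0=\{D_1,D_2\}$, such that no controller keeps the solution
defined on $[0,2D]$ for both delays.
\item There are a smooth plant with $n=2$ that is forward complete for locally
bounded inputs, a target $s$, and $Y(0)$ satisfying \eqref{free} with
$D_0=[10,17]$, such that no controller ensures $y_1\ge s$ on $[0,2D]$ for all
$D\in D_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{ap:sharp}.
\end{proof}
By Theorems \ref{th:main} and \ref{th:sharp}, the transport sensor can be removed
for all plants satisfying \eqref{growth} and all data satisfying \eqref{free} if and
only if \eqref{osgood} holds.

\subsection{Result with a measured transport state}
\begin{theorem}\label{th:full}
Let $d=0$, and let $X$, $Y$ and $u(\cdot,t)$ be measured exactly. For every
$\varepsilon\in(0,1]$ there is a controller with the following property. Let $D>0$,
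$X(0)$, $Y(0)$ and a bounded measurable history be such that $Y$ exists on $[0,D]$,
$y_1\ge s$ there, and $y_1(D)>s(D)$. Then $D$ is identified exactly before time
$\varepsilon$, the signals $X,Y,U$ are bounded, $y_1\ge s$ for all $t\ge0$, and
$y_1=s$ for $t\ge D+\varepsilon$. If $s\equiv0$, then $X$, $Y$ and $u(\cdot,t)$
vanish for $t\ge D+\varepsilon$.
\end{theorem}
\begin{proof}
Start with the polynomial command $\pi$ of degree $m$ with $\pi^{(m)}\equiv1$. At
every $t>0$ up to the switch defined below, $u(x,t)=\pi(t-D+Dx)$ for $x$ near $1$,
so $\partial_x^mu(1,t)=D^m$. This determines $D$. Together with $Y(0)$ and
$u(\cdot,0)$, it determines $P(0)=Y(D)$.

Let $t_f$ be the largest number $2^{-k}\varepsilon$, $k\ge1$, such that
$\Phi^\pi(t;0,P(0))$ exists and $\Phi_1^\pi(t;0,P(0))>s(t+D)$ on $[0,t_f]$. Such a
number exists because $y_1(D)>s(D)$. It is known at every positive time, so
switching at $t_f$ is causal.

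At $t_f$, compute $q_0$ from \eqref{jet} and \eqref{plan} with $\hat D=D$,
$\gamma=0$ and $\hat P^0=P(t_f)$, and apply $v^{r+q_0}$ from then on. Then
$P=P^{r+q_0}$, so $y_1(t+D)-s(t+D)=q_0(t)$ for $t\ge t_f$. All claims follow from
\eqref{q0}, \eqref{flat} and \eqref{U}.
\end{proof}
Here the bound $S$ is used only for the boundedness of $X,Y,U$. We make no
robustness claim for this controller.

\section{Application in Safe Vehicle Platooning}\label{s:veh}
Consider one leader--follower pair from \cite[Sec.~5]{ZW}. The follower has
position $l$, speed $\nu$ and motor force $\mathcal F$, with
\[
\dot l=\nu,\qquad M_v\dot\nu=\mathcal F(t-D)-f_1\nu-f_2\nu^2,\qquad M_v,f_1,f_2>0.
\]
The force is the state of a first-order nonlinear actuator. The leader's position
$l_0\in C^3$ is known in advance. We assume that $\dot l_0\ge c\ge0$, and that
$l_0-\bar ct$ and its first three derivatives are bounded for some $\bar c$. Let
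$d_o$ be the safe distance, and put
\[
y_1=\bar ct-l,\quad y_2=\bar c-\nu,\quad s=\bar ct-l_0+d_o,\quad
x_1=\mathcal F-f_1\bar c-f_2\bar c^2,\quad b=-1/M_v.
\]
After a constant shift of $U$, Assumptions \ref{a1} and \ref{a2} hold with $n=2$ and
$m=1$, and $y_1-s=l_0-l-d_o$. The quadratic drag violates (B), so we verify (A).

\begin{proposition}
If $\K$ is compact and the follower speeds occurring in $\K$ lie in an interval of
length less than $2c+f_1/f_2$, then $\K$ has a blind input.
\end{proposition}
\begin{proof}
Under the constant force $f_1c+f_2c^2$ we have
$M_v\dot\nu=f_2(c-\nu)(\nu+c+f_1/f_2)$. So the interval $I=(-c-f_1/f_2,\,c)$ is
invariant, and the gap does not decrease while $\nu\in I$. Precede this force by a
rectangular pulse of duration $\sigma$ and fixed impulse. Uniformly over $\K$, the
pulse changes the gap by $O(\sigma)$ and translates the speed by a prescribed amount
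plus $O(\sigma)$. Choose the translation to map the closed range of speeds into $I$,
and take $\sigma$ small.
\end{proof}
With the values $f_1=5$, $f_2=0.25$ and $\dot l_0=4+\sin t$ of \cite{ZW}, any speed
spread below $26$ m/s is allowed. The first follower in \cite{ZW} starts $5$ m behind
the leader, has $d_o=0.5$ m, and coasts at speeds in $(0,1]$ until time $D$. Theorem
\ref{th:main} therefore applies to it for any known upper bound on $D$, using only
the motor force and samples of the gap. This construction does not limit the force
or forbid reversing.

\section{Conclusion and Future Work}\label{s:con}
Without a transport sensor, the command issued before time $D$ may have to protect
all candidate delays at once. For a compact set of candidates, any input that does
so can be turned into a safe controller that identifies the delay from output
samples and tracks exactly, in the absence of noise, from time $2D+\varepsilon$.
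Under \eqref{growth} and \eqref{osgood} such an input always exists, and no delay
bound is needed.

The design has limitations. The probe can be very large, $h$ and $\eta^*(D)$ can be
very small, and the predictors are assumed to be computed exactly. Input constraints,
unknown plant parameters, time-varying delays and longer platoons remain to be
studied.

\appendix
\section{Proof of Lemma \ref{l:pulse}}\label{ap:pulse}
\emph{Constants.} Let $\beta$ be smooth on $[0,1]$, positive on $(0,1)$, and
vanishing to all orders at both ends, with $\int_0^1\beta=1$. Put
$B_n(\tau)=\int_0^\tau\beta$ and $B_j(\tau)=\int_0^\tau B_{j+1}$ for $j<n$. Then
$0\le B_j\le1$ on $[0,1]$, and $B_1$ is strictly increasing. Set
\[
\beta_1=B_1(1),\qquad A_0=\max\{R',4(S+\mu')/\beta_1\},\qquad
\kappa=\min\{\mu'/(2A_0),\beta_1/4\}.
\]
Choose $M$ so large that $MB_1(\kappa/7)\ge7$ and
$(M\beta_1-5)/(M+5)\ge\beta_1/2$. The first inequality gives
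\begin{equation}\label{dip}
MB_1(\tau)-7\tau\ge-\kappa,\qquad0\le\tau\le1.
\end{equation}
Put $\Lambda=M+5$ and $A_k=\Lambda^kA_0$. For $k\ge0$, let $\lambda_k$ be the least
$\lambda\ge1$ with
\begin{equation}\label{lam}
2n\Lambda\,\omega(A_{k+1}\lambda^{n-1})\le\lambda,
\end{equation}
and let $\lambda_k=\infty$ if there is none. The sequence $\lambda_k$ is
nondecreasing.

\emph{The series $\sum_k1/\lambda_k$ diverges.} Let $L(\lambda)\in[0,\infty]$ be the
length of the set $\{z\ge0:2n\Lambda\omega(e^z)\le\lambda\}$, which is empty or an
interval starting at $0$. If $\log(A_{k+1}\lambda^{n-1})<L(\lambda)$, then
\eqref{lam} holds and $\lambda_k\le\lambda$. Hence, for $\lambda\ge1$,
\[
\#\{k:\lambda_k\le\lambda\}\ge
\frac{L(\lambda)-\log A_0-(n-1)\log\lambda}{\log\Lambda}-1.
\]
Multiply by $\lambda^{-2}$ and integrate over $[1,\infty)$. The left side gives
$\sum_k1/\lambda_k$. On the right, Tonelli's theorem and \eqref{osgood} give
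\[
\int_1^\infty\frac{L(\lambda)}{\lambda^2}\dd\lambda
=\int_0^\infty\frac{\mathrm dz}{2n\Lambda\,\omega(e^z)}=\infty,
\]
and the other terms are integrable. So the series diverges. By monotonicity, every
$\lambda_k$ is finite.

\emph{The input.} Put $\sigma_0=0$ and $\sigma_{k+1}=\sigma_k+1/\lambda_k$, so that
$\sigma_k\to\infty$. Define
\[
w(t)=MA_k\lambda_k^n\,\beta(\lambda_k(t-\sigma_k))\qquad
\text{on }[\sigma_k,\sigma_{k+1}].
\]
Let $P=\Phi^w(\cdot;0,Q)$. On stage $k$, use the variables
$\zeta_i(\tau)=P_i(\sigma_k+\tau/\lambda_k)/(A_k\lambda_k^{i-1})$, $\tau\in[0,1]$.
They satisfy
\[
\zeta_i'=\zeta_{i+1}+p_i\quad(i<n),\qquad\zeta_n'=M\beta+p_n,\qquad
p_i=\psi_i/(A_k\lambda_k^i).
\]

\emph{Existence.} While $|\zeta|\le\Lambda$, we have
$|P|\le A_{k+1}\lambda_k^{n-1}$ and $1+|P_j|\le2\Lambda A_k\lambda_k^{j-1}$. By
\eqref{lam}, $\omega(|P|)\le\lambda_k/(2n\Lambda)$. Each term of \eqref{growth} is
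then at most $A_k\lambda_k^i/n$, so $|p_i|\le1$.

Suppose $|\zeta(0)|\le1$, which is true for $k=0$. The remainder $\xi=\zeta-MB$
satisfies $\xi_i'=\xi_{i+1}+p_i$ with $\xi_{n+1}=0$. As long as $|\zeta|\le\Lambda$,
\[
|\xi|\le2e^\tau-1<5,\qquad|\xi_1'|\le6,\qquad|\zeta|<M+5=\Lambda.
\]
By continuation, these bounds hold on all of $[0,1]$. Since $A_{k+1}=\Lambda A_k$ and
$\lambda_{k+1}\ge\lambda_k$, the next stage again starts with $|\zeta(0)|\le1$. Thus
$P$ exists for all time.

\emph{Safety.} On every stage, $\zeta_1(\tau)\ge\zeta_1(0)+MB_1(\tau)-6\tau$. On
stage $0$, using $|\dot s|\le S\le A_0$, $\lambda_0\ge1$ and \eqref{dip},
\[
P_1(t)-s(t+D)\ge\mu'+A_0\big(MB_1(\tau)-7\tau\big)\ge\mu'/2.
\]
Every later stage starts with $\zeta_1(0)\ge(M\beta_1-5)/\Lambda\ge\beta_1/2$. By
\eqref{dip}, $\zeta_1\ge\beta_1/4$ throughout it, so
$P_1\ge\beta_1A_0/4\ge S+\mu'$. \qed

\section{Proof of Lemma \ref{l:samp}}\label{ap:samp}
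For small $h_1$, all the solutions in question stay in $\{|P|\le R_1+1\}$ on
$[0,nh]$. If $L_f$ is a Lipschitz constant of $f(\cdot,0)$ on this set, the
disturbance changes a solution by at most $nh\,e^{L_fnh}\eta\le\eta$.

Let $L$ be a Lipschitz constant of $F$ on the image of this set under $\mathcal T$.
Put $z=P_1-\tilde P_1$ and $Z=\max_{i<n}\|z^{(i)}\|$. By \eqref{nf},
$|z^{(n)}-g|\le LZ$ almost everywhere. For $i<n$, the mean value theorem for finite
differences gives a point at which $|z^{(i)}|\le2^i\alpha h^{-i}$. Hence
$\|z^{(i)}\|\le2^i\alpha h^{-i}+nh\|z^{(i+1)}\|$. Iterating, with $nh\le1$,
\[
Z\le2^n\alpha h^{-n}+nh(LZ+\|g\|).
\]
If $nh_1L\le1/2$, this gives $Z\le2^{n+1}\alpha h^{-n}+2nh\|g\|$. Since
$\mathcal T^{-1}$ is Lipschitz on compact sets, the bound on $|P(0)-\tilde P(0)|$
follows.

The $n$th finite difference of $z$ at $0$ with step $h$ equals
$\int_{[0,h]^n}z^{(n)}(\sigma_1+\dots+\sigma_n)\dd\sigma$, and its absolute value is
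at most $2^n\alpha$. As $g$ has one sign, $\inf|g|\le2^n\alpha h^{-n}+LZ$. This
proves \eqref{samp}. \qed

\section{Proof of Theorem \ref{th:sharp}}\label{ap:sharp}
\subsection{Failure of the integral condition}
Extend $\omega$ by $1$ to negative arguments, and convolve it with a smooth
probability density supported in $[1,2]$. The result $\tilde\omega$ is smooth and
nondecreasing, equals $1$ near $0$, and satisfies
$\omega(r-2)\le\tilde\omega(r)\le\omega(r)$. Put
$g(r)=\int_0^r\tilde\omega(|\sigma|)\dd\sigma$. Take $\psi_n=g(y_n)$ and $\psi_i=0$
for $i<n$. Then \eqref{growth} holds.

For $r\ge8$ we have $g(r)\ge\frac r2\omega(r/4)$, and $g(r)=r$ near $0$. Hence
$H(r)=\int_r^\infty\mathrm d\sigma/g(\sigma)$ is a decreasing bijection of
$(0,\infty)$. Since $g'$ is even and nondecreasing on $[0,\infty)$, its integral over
an interval of given length is least when the interval is centered at $0$. Thus
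\begin{equation}\label{sep}
g(y+2z)-g(y)\ge2g(z),\qquad y\in\R,\ z\ge0.
\end{equation}

For $\sigma>0$, take $y_n(0)=H^{-1}(D_2+\sigma)$ and $y_i(0)=1$ for $i<n$. Then
$y_n^0(t)=H^{-1}(D_2+\sigma-t)$, and \eqref{free} holds. The number
$z_0=\frac12(y^0_n(D_2)-y_n^0(D_1))$ tends to infinity as $\sigma\to0$. Fix $\sigma$
with $H(z_0)<D_1$.

Suppose that both closed-loop solutions exist up to twice their delays. By Lemma
\ref{l:common}, their shifted states \eqref{P} have the same input on $[0,D_1]$. Let
$z$ be half the difference of their last components, with $z(0)=z_0>0$. By
\eqref{sep}, $\dot z\ge g(z)$. So $H(z(D_1))\le H(z_0)-D_1<0$, which is impossible.

\subsection{A forward complete counterexample}
Choose a smooth $\kappa:\R\to[0,1]$ with $\kappa=0$ on $(-\infty,-1]$ and $\kappa=1$
on $[0,\infty)$. Choose a smooth $g$ with $g(y)=y+3$ for $y\le-1$ and
$g(y)=e^{3y}-1$ for $y\ge0$. Writing $(y,p)$ for $(y_1,y_2)$, consider
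\begin{equation}\label{ex}
\dot y=p,\qquad\dot p=\kappa(y)N(p)-g(y)+v,\qquad N(p)=p\sqrt{1+p^2}.
\end{equation}
Note that $|N(p)|\le1+p^2$ and $N'(p)\ge2|p|$. Put $K(y)=\int_{-\infty}^y\kappa$, so
that $y\le K(y)\le y+1$ for $y\ge0$.

\emph{Forward completeness.} Let $|v|\le V$, and define
\[
W_\pm=(1+p^2)e^{\mp2K(y)}+2\int_0^ye^{\mp2K(z)}\big(g(z)\mp V\big)\dd z.
\]
Both integrals tend to $+\infty$ as $|y|\to\infty$, so $W_\pm$ have compact sublevel
sets. Along \eqref{ex},
\[
\dot W_\pm=2pe^{\mp2K}\big[\kappa\,\big(N(p)\mp(1+p^2)\big)+v\mp V\big]\le0
\qquad\text{when }\pm p\ge0.
\]
Thus, on any interval where $p$ does not change sign, the state is bounded in terms
of its value at the left end.

Suppose that a solution escapes at a finite time $T$. Then $p$ takes both signs
arbitrarily close to $T$. Consider the components $(t_1,t_2)$ of $\{p>0\}$ with
$t_1>\max\{0,T-1\}$. Each has $t_2<T$ and $p(t_1)=p(t_2)=0$. Necessarily
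$g(y(t_1))\le V$, which bounds $y(t_1)$ from above.

Also $y(t_1)>-4-2V$. Otherwise put $A=-3-y(t_1)\ge1+2V$. For $0<t\le1$, the linear
equation valid in $y\le-1$ gives
\[
y(t_1+t)+3\le-A\cos t+V/2<0,\qquad p(t_1+t)\ge A\sin t-Vt>0,
\]
which contradicts $t_2<t_1+1$.

These components therefore all start in one compact set, and $W_+$ bounds the state
on the closure of their union. Every later time outside this closure is reached from
it through an interval on which $p\le0$, where $W_-$ applies. So the state is bounded
near $T$, a contradiction.

\emph{Loss of safety.} Take $Y(0)=(-2,0)$, so that $Y^0(t)=(-3+\cos t,-\sin t)$. Let
$s$ be smooth, with $s=-5$ on $[0,17]$ and $s=0$ on $[18,\infty)$. Then \eqref{free}
holds. As $D$ ranges over $[10,17]$, the point $Y^0(D)$ covers the boundary of the
closed Euclidean unit disc $\Omega_0$ centered at $(-3,0)$.

Suppose that a controller is safe on $[0,2D]$ for all these delays. Let $v$ be the
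common command on $[0,10]$ from Lemma \ref{l:common}, and put
$\Omega_t=\Phi^v(t;0,\Omega_0)$. By forward completeness, the flow is a
diffeomorphism of $\R^2$ onto an open set. Hence $y$ attains its minimum over
$\Omega_t$ on the image of $\partial\Omega_0$. For $t\in[8,10]$ we have $s(t+D)=0$, so
safety gives $\Omega_t\subset\{y\ge0\}$.

Consider the weighted area $\mathcal A(t)=\int_{\Omega_t}e^{-K(y)}\dd y\dd p$, which
is finite. We have $\mathcal A(0)=\pi$, and Liouville's formula gives
\[
\dot{\mathcal A}=\int_{\Omega_t}\kappa(y)\big(N'(p)-p\big)e^{-K}\dd y\dd p
\ge\int_{\Omega_t}\kappa(y)\,|p|\,e^{-K}\dd y\dd p\ge0.
\]
In particular $\mathcal A(8)\ge\pi$. The strip $\{y\ge0,\ |p|\le z\}$ has weighted
area at most $2z$. Therefore, on $[8,10]$,
\[
\dot{\mathcal A}\ge\int_0^{\mathcal A/2}(\mathcal A-2z)\dd z=\mathcal A^2/4.
\]
This gives $1/\mathcal A(10)\le1/\pi-1/2<0$, a contradiction. \qed

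\end{document}
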